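\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Plateaus and exponential solution times: The dynamical phases of pure walk-SAT on random XOR-satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze walk-SAT without greedy steps on random $K$-XOR-SAT with $N$ variables and $\alpha N$ clauses. For every fixed $K\ge3$ and $\alpha>0$ we prove that the solution time is exponential in $N$ if the density of unsatisfied clauses relaxes to a positive plateau, and subexponential otherwise. We show that a plateau exists for $\alpha>(K+1)/(K(K-1))$, that is, for $\alpha>2/3$ when $K=3$. For every $K\ge3$ the algorithm therefore becomes exponentially slow strictly before the solution space clusters. For fixed $\varepsilon>0$ and large $K$, the solution time is linear for $\alpha\le(1-\varepsilon)/K$ and exponential for $\alpha\ge(1+\varepsilon)/K$. This confirms, to leading order in $K$, the threshold predicted by Barthel, Hartmann and Weigt.
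\end{abstract}

\maketitle

\section{Introduction}

Random XOR-satisfiability is one of the few constraint satisfaction problems whose statistical-mechanics description has been turned almost entirely into theorems. The satisfiability threshold is known \cite{DM,PS}, and so is the earlier threshold at which the solutions split into clusters \cite{CDMM,MRZ,IKKM}. For three variables per clause they lie at $0.918$ and $0.818$ clauses per variable.

The dynamics of local search is in a less satisfactory state. The basic example is walk-SAT \cite{Pa,Sc}, which repeatedly flips a random variable of a random unsatisfied clause. Barthel, Hartmann and Weigt \cite{BHW}, and independently Semerjian and Monasson \cite{SM}, described it by simulations and approximate rate equations. In their picture the energy either reaches zero in linear time or settles on a plateau, which is left only by an exponentially rare fluctuation. For $K$-XOR-SAT they put the transition at about $1/K$ clauses per variable, inside the unclustered phase.

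Rigorous work has mostly concerned $K$-SAT. Linear time is known for random 2-SAT up to its threshold \cite{Be}, for 3-SAT up to density $1.63$ \cite{AB}, and for large $K$ up to $2^K/(25K)$ \cite{CF}. Coja-Oghlan, Haqshenas and Hetterich \cite{CHH} proved exponential time for large $K$, at densities a factor of order $\ln K$ above the clustering threshold. For XOR-SAT, Istrate, Bonchi\c{s} and Marin \cite{IBM} wrote walk-SAT as an annihilating particle system and bounded its running time on instances that obey uniform drift conditions. Algorithms that never revise a variable are treated in \cite{Yu,Ch}. We know of no published proof that walk-SAT needs exponential time on random XOR-SAT in the unclustered phase. There the formula is solved by leaf removal, so the obstruction has to come from the dynamics.

In this paper we prove that, for every $K\ge3$, a plateau is equivalent to exponential solution times, and that both occur in the unclustered phase. For large $K$ we also locate the transition.

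We borrow several ideas from interacting particle systems: cancellative duality \cite{Gr}, randomization of parities by single updates \cite{BDD}, and finite-size criteria for survival \cite{BG}. The closest mathematical work is on the contact process. Nam, Nguyen and Sly \cite{NNS} showed that supercriticality on a Galton--Watson tree implies exponential survival on the random graph. Our linear-time bound adapts their tree recursion and that of \cite{BNNS}. The contact process is monotone, while in walk-SAT additional clauses or additional violations can cancel existing violations. Overcoming this is the main task in the exponential bound.

Section~\ref{sec:model} introduces the model and the dual process, and Sec.~\ref{sec:res} states the results. The linear-time behavior is treated in Sec.~\ref{sec:lin} and the exponential-time behavior in Sec.~\ref{sec:exp}. These two sections are independent. The last section lists what remains open.

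\section{The model and the algorithm}
\label{sec:model}

\subsection{Random $K$-XOR-SAT}

Fix $K\ge3$ and $\alpha>0$. The formula is a linear system $Ax=b$ over $\F$ with $N$ variables and $M=\lfloor\alpha N\rfloor$ clauses. The clauses are independent uniform $K$-sets of variables, and $b$ is independent and uniform. We write $\partial v$ for the set of clauses containing the variable $v$, and put
\[
d_v=|\partial v|,\qquad m=K\alpha,\qquad \mu=(K-1)m .
\]
Vectors over $\F$ are identified with their supports. ``With high probability'' (w.h.p.) refers to the formula, as $N\to\infty$. The clustering threshold is \cite{IKKM}
\begin{equation}
\alpha_{\rm cl}=\frac1K\,\inf_{x>0}\frac{x}{(1-e^{-x})^{K-1}}\ \ge\ \frac{2.45}{K}.
\label{eq:cl}
\end{equation}

Seen from a variable, the formula converges locally to the tree $\T$ in which each variable has ${\rm Poisson}(m)$ child clauses and each clause has $K-1$ child variables. The depth $|w|$ of a variable is the number of clauses between it and the root. The tree cut at depth $\ell$ is $\T_\ell$. Seen from a clause, the limit consists of $K$ independent copies of $\T$ joined by that clause. We use the standard {\it re-rooting principle} \cite{AL}: a property that holds almost surely at the root of $\T$ holds almost surely at all its variables.

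\subsection{Walk-SAT and its dual}

Give every pair $(a,v)$, with $v$ a variable of the clause $a$, an independent Poisson clock of rate one. When it rings, flip $v$ if $a$ is unsatisfied. The resulting sequence of flips is exactly pure walk-SAT.

The set of unsatisfied clauses is $\eta=Ax+b$. A ring of $(a,v)$ acts on it by the linear map $\eta\mapsto\eta+\eta_a\one_{\partial v}$. Hence $\eta_t=\Phi_t\eta_0$ for a random matrix $\Phi_t$. The transposed maps define the {\it dual process} $\xi_t$, a set of clauses, and its image $y_t=A^{\top}\xi_t$, a set of variables. A ring of $(a,v)$ acts by
\begin{equation}
\xi_a\leftarrow\sum_{c\in\partial v\setminus\{a\}}\xi_c,\qquad\qquad y\leftarrow y+y_v\one_a ,
\label{eq:dual}
\end{equation}
where $\one_a$ is the set of variables of $a$. We call $v$ {\it occupied} if $y_v=1$. Note that $y_t$ is a linear Markov process in its own right.

Reversing the order of the rings shows that $\Phi_t^{\top}$ has the law of the propagator of $\xi$. Let $\xi^a_t$ be the dual started from $\{a\}$. Then, for every $\eta_0$,
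\begin{equation}
\Prb(a\in\eta_t)\le\Prb(\xi^a_t\ne0).
\label{eq:duality}
\end{equation}
For uniform $\eta_0$, the left side is exactly half the right side.

Influence travels only along {\it chains}, i.e.\ sequences of rings at increasing times in which consecutive clauses intersect. In $\T$, a chain connects the root and depth $n$ within time $t$, in a given direction, with probability at most $(K\mu t)^n/n!$. So the processes are well defined on $\T$, and their behavior over a bounded time is determined by the local limit.

\section{Results on the behavior of walk-SAT}
\label{sec:res}

Start from a uniformly random assignment. Averaged over $b$, the vector $\eta_0$ is uniform. The energy density is therefore
\begin{equation}
\alpha_u(t)=\lim_{N\to\infty}\frac{\E|\eta_t|}{N}=\frac\alpha2\,\Prb(\xi_t\ne0),
\label{eq:energy}
\end{equation}
where $\xi$ starts from the root of the clause-rooted tree. This function is non-increasing. Its limit $\alpha_u(\infty)$ is the {\it plateau}. Here $N\to\infty$ is taken first, so the definition involves only linearly many flips.

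\begin{theorem}
\label{th:dich}
Let $K\ge3$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha_u(\infty)>0$, there is $c>0$ such that w.h.p.\ the following holds. With probability at least $1-e^{-cN}$, each of the first $e^{cN}$ assignments visited by walk-SAT from a uniform start violates at least $cN$ clauses.
\item[(ii)] If $\alpha_u(\infty)=0$, then for every $\delta>0$, w.h.p., walk-SAT finds a solution from every start in at most $e^{\delta N}$ expected flips.
\item[(iii)] The set of $\alpha$ with $\alpha_u(\infty)>0$ is open, and the plateau tends to zero as $\alpha$ approaches a boundary point of this set.
\end{enumerate}
\end{theorem}

By a union bound, part (i) also holds with uniformly random restarts, for a smaller $c$.

\begin{theorem}
\label{th:plateau}
If $K\ge3$ and $\alpha>\dfrac{K+1}{K(K-1)}$, then $\alpha_u(\infty)>0$.
\end{theorem}

This bound is at most $2/K$, which is below $\alpha_{\rm cl}$ by (\ref{eq:cl}). For example, walk-SAT needs exponential time on random 3-XOR-SAT throughout $2/3<\alpha<0.818$.

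\begin{theorem}
\label{th:lin}
For every $\varepsilon\in(0,1)$ there are $K_0$ and $C$ such that, for $K\ge K_0$ and $0<\alpha\le(1-\varepsilon)/K$, w.h.p.\ walk-SAT finds a solution from every start in at most $CM$ expected flips.
\end{theorem}

Let $\alpha_d(K)$ be the infimum of the densities with exponential solution time. The three theorems give $K\alpha_d(K)\to1$ as $K\to\infty$.

\section{A recursive approach to the linear-time behavior}
\label{sec:lin}

In this section the clocks have rate $\lambda=1/K$, so that each clause rings at total rate one. Let $\mathcal L(a)$ be the expected lifetime of $\xi^a$. By (\ref{eq:duality}), the expected number of flips from any start is at most $\sum_a\mathcal L(a)$.

Replacing the sum in (\ref{eq:dual}) by a maximum gives a monotone process $\bar\xi\ge\xi$. It increases when clauses are added. We say that $a$ is {\it on} if $\bar\xi_a=1$.

\subsection{Excursions on trees}

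Put $m'=1-\varepsilon/2$. Fix $0<\delta\le1/100$ with $(1+6\delta)m'<1$, put $\beta=1+\delta$, and assume $\lambda\le\delta$.

Consider a finite tree hanging from a clause $a$. We {\it drive} it by letting every ring at the parent variable of $a$ switch $a$ on. An excursion starts from $\{a\}$ and ends when the tree is empty. Let $T_a$ be its expected length. Let $S_a\ge T_a$ be the expected time integral of the weight $\sum_c\beta^{{\rm dist}(a,c)}\bar\xi_c$, where intersecting clauses are at distance one. Everything below also applies to a root clause with $K$ child variables and no parent.

For a child variable $v$ of $a$, let $X_v=\lambda\sum_cS_c$, summed over the child clauses of $v$. Put $X=\sum_vX_v$.

\begin{lemma}
\label{lem:rec}
With the product running over all clauses one generation below $a$,
\begin{equation}
S_a\le2\prod_c(1+3\lambda S_c).
\label{eq:nonlin}
\end{equation}
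If $X_v\le\delta$ for all $v$, then also $S_a\le(1+6\delta)(1+X)$.
\end{lemma}

\begin{proof}
Allow $a$ to switch off only when all its subtrees are empty. This increases the process, and the subtrees become independent driven processes. In their stationary state they are all empty with probability $\prod_c(1+\lambda T_c)^{-1}$, and the mean weight is $1+\beta\sum_c\lambda S_c/(1+\lambda T_c)$. The mean time spent in the all-empty state before $a$ switches off is at most $2$. The renewal-reward formula gives
\[
S_a\le2\prod_c(1+\lambda T_c)\Big(1+\beta\sum_c\frac{\lambda S_c}{1+\lambda T_c}\Big),
\]
which implies (\ref{eq:nonlin}).

For the second bound, return to the original process. Let $t$ be the mean time for which $a$ is on, and $n_c$ the mean number of excursions of the subtree at $c$. Each of these is dominated by a driven excursion. Put $z_v=\sum_cn_cS_c$, summed over the children of $v$, and $z=\sum_vz_v$.

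An excursion at $c$ can start only while $a$ or a sibling of $c$ is on. Thus $n_c\le\lambda(t+z_v)$, so $z_v\le X_v(t+z_v)$ and $z\le tX/(1-\delta)$. Each ring that sets $\bar\xi_a=1$ contributes mean time one to $t$. Such rings come from the parent variable during a mean time at most $t+z$, and from $v$ during a mean time at most $z_v$. Hence $t\le1+\lambda(t+2z)$. Since $\lambda\le\delta$ and $\lambda X\le\delta$, we obtain $S_a\le t+\beta z\le(1+6\delta)(1+X)$.
\end{proof}

Choose $C_1$ with $(1+6\delta)(1+m'C_1)+1\le C_1$. Put $C_2=2e^{3C_1+1}$ and $p=\lfloor K/(9C_2^2)\rfloor$. For large $K$ we have $p\ge4$ and $\beta^p\ge K^{100}$. We claim that, on Poisson trees with parameter $m'$ and any finite height,
\begin{equation}
\E S\le C_1,\qquad \E S^p\le C_2^p .
\label{eq:mom}
\end{equation}
The proof is by induction on the height. The number of factors in (\ref{eq:nonlin}) is Poisson with mean at most $K$, and
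\[
\E(1+3\lambda S_c)^p-1\le3p\lambda C_1+(3p\lambda C_2)^2 .
\]
Hence $\E S_a^p\le2^p\exp(3pC_1+9p^2C_2^2/K)\le C_2^p$. For the first moment, Lemma~\ref{lem:rec} gives
\[
S_a\le(1+6\delta)(1+X)+2\delta^{-2}\sum_vX_v^2\prod_c(1+3\lambda S_c).
\]
Here $\E X\le m'C_1$. By the moment formula for Poisson sums, each term of the sum over $v$ has expectation at most
\[
e^{3C_1}\lambda^2\Big(\E[S_c^2(1+3\lambda S_c)]+\big(\E[S_c(1+3\lambda S_c)]\big)^2\Big)=O(K^{-2}),
\]
with a constant depending only on $\varepsilon$. There are at most $K$ terms, so $\E S_a\le C_1$ for large $K$. This proves (\ref{eq:mom}).

\subsection{The random formula}

Now fix $K$ large. Let $\mathcal B_n(a)$ be the subformula of clauses within distance $n$ of $a$. Let $S^{(n)}(a)$ be the expected integrated weight of $\bar\xi$ on this subformula, started from $\{a\}$.

Run $\xi^a$ using only the clauses at distance less than $n$. Call a suppressed ring an {\it exit} if it would have switched on a clause. By linearity, $\xi^a$ is the sum of the restricted process and of unrestricted processes started at the exits. In $\bar\xi$, each exit keeps a clause at distance $n$ on until its next ring, i.e.\ for mean time one. Therefore
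\begin{equation}
\mathcal L(a)\le S^{(n)}(a)+\beta^{-n}S^{(n)}(a)\max_c\mathcal L(c).
\label{eq:renew}
\end{equation}
The same inequality holds for lifetimes cut off at a fixed time, so finiteness of $\mathcal L$ need not be assumed.

Put $n_1=\lfloor\ln N/(20\ln K)\rfloor$. We have $\E|\mathcal B_n(a)|^4=O(K^{4n})$, so we may discard the event that some ball of radius $n_1$ has more than $\sqrt N$ clauses. Balls that are trees are then dominated by the Poisson tree with parameter $m'$, and (\ref{eq:mom}) applies to them. In particular, w.h.p.\ $S^{(n)}(a)\le N^{2/p}$ for all such balls with $n\le n_1$.

Let $n(a)$ be the largest $n\le n_1$ for which $\mathcal B_n(a)$ is a tree. Call $a$ {\it unsafe} if $\beta^{-n}S^{(n)}(a)>1/2$ at $n=n(a)$. By Markov's inequality, $\Prb(a\text{ unsafe},\,n(a)=n_1)=o(1/N)$. Given a tree $\mathcal B_n(a)$, the next generation closes a cycle with probability $O(|\mathcal B_n(a)|^2/N)$. So, by Cauchy--Schwarz,
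\[
\Prb(a\text{ unsafe},\ n(a)=n)=O(K^{2n-50n}/N)\qquad(n<n_1).
\]
For fixed $k$, with probability $1-O(K^{-k})-o(1)$, no clause with $n(a)\ge k$ is unsafe.

The expected number of clauses with $n(a)<k$ is bounded. W.h.p., for each of them, $\mathcal B_{n_1}(a)$ consists of the unicyclic formula $\mathcal B_k(a)$ with trees attached. Dominate these trees by independent driven processes. Since $K\ge3$, the clauses of a unicyclic formula can be ordered so that each has a variable lying in no later one. Whenever all attached trees are empty, ringing these variables in order kills the process. The chance of this is bounded below in terms of $|\mathcal B_{k+1}(a)|$. The proof of (\ref{eq:nonlin}) then gives
\[
S^{(n_1)}(a)\le C\big(|\mathcal B_{k+1}(a)|\big)\prod_c(1+3\lambda S_c),
\]
with the product over the attached trees. This is bounded in probability, so w.h.p.\ $\beta^{-n_1}S^{(n_1)}(a)\le1/2$ and $S^{(n_1)}(a)\le N^{2/p}$ for all these clauses.

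As $k$ is arbitrary, (\ref{eq:renew}) shows that w.h.p.\ $\max_c\mathcal L(c)\le2N^{2/p}$. W.h.p.\ at most $N^{1/5}$ clauses have $n(a)<n_1$, and $\beta^{-n_1}=O(N^{-5/p})$. Using (\ref{eq:renew}) again,
\[
\sum_a\mathcal L(a)\le(1+o(1))\sum_{a:\,n(a)=n_1}S^{(n_1)}(a)+o(N).
\]
The balls around two given clauses are independent up to total variation $o(1)$, and the summands have bounded fourth moments. By Chebyshev's inequality, the right side is w.h.p.\ at most $(C_1+1)M$. This proves Theorem~\ref{th:lin}.

\section{The plateau and the exponential-time behavior}
\label{sec:exp}

From now on the clocks have rate one again, and $K\ge3$ is arbitrary.

\subsection{An explicit region with a plateau}

We first prove Theorem~\ref{th:plateau}. Run $\xi$ from the root of the clause-rooted tree. Reveal the children of a variable only when its parent clause first enters $\xi$. Put $n_v=|\xi\cap\partial v|$. Fix an integer $D$, and let $r_v$ count those among the first $D$ child clauses of $v$ that have never been in $\xi$. Define
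\[
V=\sum_{v:\,n_v\ge1}r_v .
\]
Only two kinds of transition can lower $V$.
\begin{itemize}
\item A clause counted in $r_v$ enters $\xi$. This happens at rate one if $n_v$ is odd, and at rate zero otherwise. It changes $V$ by $J-1$, where $J$ is independent of the past and is a sum of $K-1$ independent copies of $\min(D,{\rm Poisson}(m))$.
\item A clause $c$ leaves $\xi$. This happens at rate at most $K$. It lowers $V$ by $\sum_{v\in c:\,n_v=1}r_v\le KD$.
\end{itemize}
For $\theta>0$, the drift of $e^{-\theta V}$ is therefore at most
\[
e^{-\theta V}\Big[\big(\E e^{-\theta(J-1)}-1\big)\sum_{n_v\text{ odd}}r_v+K\theta e^{\theta KD}\sum_{n_v=1}r_v\Big].
\]
The hypothesis of the theorem reads $(K-1)m-1>K$. So $\E J-1>K$ for large $D$, and the drift is non-positive for small $\theta$. Thus $e^{-\theta V}$ is a bounded supermartingale. Extinction forces $V=0$, so its probability is at most $\E e^{-\theta V_0}<1$. By (\ref{eq:energy}), the plateau is positive. \qed

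\subsection{A substitute for monotonicity}

We now work with the process $y$. To {\it hit} a variable means to occupy it at some time.

Suppose that $v$ is occupied and shares a clause $a$ with $w$. If $(a,v)$ is the first to ring among the clocks of the clauses containing $v$, then $w$ is occupied just before or just after this ring. Hence
\begin{equation}
\Prb_y(w\text{ is hit by time }1)\ge\frac1{2Kd_v}.
\label{eq:crude}
\end{equation}
The next lemma says that, over long distances, an arbitrary background costs only a constant factor.

\begin{lemma}
\label{lem:inj}
Let $B$ be a finite set of clauses with variable set $V(B)$. Let $\mathcal R$ be the set of increments $y'-y$ that can be produced from $y$ by sequences of rings in $B$. There is $\kappa>0$, depending only on $K$ and on an upper bound for the number of clauses meeting $V(B)$, with the following properties.
\begin{enumerate}
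\item[(a)] Condition on all rings except those in $[0,1]$ of the clauses meeting $V(B)$. There is a configuration $y^\circ$, determined by the conditioning, such that $y_1=y^\circ+z$ with conditional probability at least $\kappa$, for each $z\in\mathcal R$.
\item[(b)] If $B$ is connected and $y$ occupies a variable of $V(B)$, then $\mathcal R$ spans all $\one_a$ with $a\in B$. For every $\zeta$ in this span and all $w$ and $T$,
\[
\Prb_y(w\text{ is hit by time }T+1)\ge\kappa\,\Prb_\zeta(w\text{ is hit by time }T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y^\circ$ be the configuration at time one when the excepted rings are absent. Each $z\in\mathcal R$ is produced by a sequence of at most $2^{|V(B)|}$ rings. Require the excepted rings to be exactly this sequence. The other clauses neither read nor change $V(B)$, so $y_1=y^\circ+z$.

(b) A clause with an occupied variable can be toggled, and each of its variables is occupied before or after. Proceeding along $B$, we find that every $\one_a$ is a difference of two elements of $\mathcal R$. Now fix the rings after time one. The configurations at time one whose evolution misses $w$ during $[1,T+1]$ form a linear subspace $Y$. If $\zeta\notin Y$, then $y^\circ+\mathcal R\not\subset Y$, and (a) applies.
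\end{proof}

On a tree, call a finite sum of vectors $\one_a$ {\it admissible}. A finite nonempty $\xi$ has a deepest clause, whose child variables are occupied. Ringing one of them removes that clause. So $\xi\ne0$ if and only if $y\ne0$, and zero can be reached from every admissible state. Consequently, a surviving admissible process almost surely hits infinitely many variables.

\subsection{From survival to growth}

Let $\tau$ be a possible value of $\T_\ell$. A {\it copy} of $\tau$ in a finite formula is an embedding in which the root lies in at most one further clause, and the other variables of depth less than $\ell$ lie in none. The variables of depth $\ell$ are its {\it tips}.

For a tip $w$, let $h_T(\tau,w)$ be the infimum of the probability of hitting $w$ by time $T$. The infimum is over all finite formulas containing a copy of $\tau$, and over all configurations that occupy its root. Put
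\[
\Lambda(\ell,T)=\E\sum_{|w|=\ell}h_T(\T_\ell,w).
\]
The strong Markov property and the independence of subtrees give
\begin{equation}
\Lambda(\ell+\ell',T+T')\ge\Lambda(\ell,T)\,\Lambda(\ell',T').
\label{eq:super}
\end{equation}

\begin{proposition}
\label{prop:growth}
If $\alpha_u(\infty)>0$, then $\Lambda(\ell,T)>1$ for some $\ell$ and $T$.
\end{proposition}

\begin{proof}
Seen from a variable of its root clause, the clause-rooted tree is absolutely continuous with respect to $\T$. So, with positive probability, $\T$ has the property
\begin{itemize}
\item[(S)] for some clause $a$, the process started from $\one_a$ survives with probability $\theta_a>0$.
\end{itemize}
In particular $\mu>1$. We distinguish two cases.

\medskip
{\it Case 1: with positive probability, some admissible configuration on $\T$ survives without hitting the root.}

By countability we can fix a tree $\tau_0$ of height $r_0$, and $\zeta$ in the span of its first $r_0-1$ generations of clauses, such that
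\[
\mathcal A=\{\T_{r_0}=\tau_0,\text{ and the process from }\zeta\text{ survives without hitting the root}\}
\]
has positive probability. Let $Z_n$ count the variables of depth $n$ that are ever hit. We first show that
\begin{equation}
\E[Z_n;\mathcal A]\to\infty .
\label{eq:Z}
\end{equation}
Call a variable {\it fertile} if infinitely many of its descendants are hit, and a {\it fork} if it has two fertile children. We claim that a variable $w$ with $|w|>r_0$ is a fork with probability at least some $c_0>0$, given the history up to the time when it is first hit.

At that time the subtree of $w$ is an unexplored copy of $\T$. With probability bounded below, $w$ has exactly one child clause $a$, and $(a,w)$ rings first among the clocks of the two clauses at $w$. This occupies two children $u,u'$ of $w$, since $K\ge3$. Measure time from this ring. With probability $\Prb(\mathcal A)^2$, the subtrees of $u$ and $u'$ both realize $\mathcal A$ for the rings after time one. Denote the two copies of $\zeta$ by $\zeta_u,\zeta_{u'}$.

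Let $Y_u$ be the subspace of finite configurations at time one whose evolution hits only finitely many descendants of $u$, and define $Y_{u'}$ likewise. Then $\zeta_u\in Y_{u'}\setminus Y_u$ and $\zeta_{u'}\in Y_u\setminus Y_{u'}$. Choose a linear map $\phi$ to $\F^2$ whose coordinates vanish on $Y_u$ and $Y_{u'}$ respectively, with $\phi(\zeta_u)=(1,0)$ and $\phi(\zeta_{u'})=(0,1)$.

Apply Lemma~\ref{lem:inj} to the first $r_0-1$ generations of clauses below $u$ and $u'$. The two parts have disjoint variables, so $\mathcal R=\mathcal R_u+\mathcal R_{u'}$. The sets $\phi(\mathcal R_u)$ and $\phi(\mathcal R_{u'})$ contain zero, and their spans contain $(1,0)$ and $(0,1)$ respectively. Either they are the two coordinate axes, or their sizes add up to at least five. In both cases their sum is all of $\F^2$. So $\phi(y_1)=(1,1)$ with conditional probability at least $\kappa$, and then $u$ and $u'$ are both fertile. The claim follows.

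List the variables of depth greater than $r_0$ in the order in which they are hit. Let $p_i$ be the conditional probability of $\mathcal A$ when the $i$th one is hit. On $\mathcal A$ the list is infinite, and $p_i\to1$ by L\'evy's zero-one law. Hence
\[
\E[\#\text{forks};\mathcal A]\ge\E\sum_i(c_0-1+p_i)_+=\infty .
\]
The fertile variables form a tree without leaves, and those of depth greater than $r_0$ have been hit. So, for $n>r_0$, $Z_n$ is at least the number of forks of depth less than $n$. This proves (\ref{eq:Z}).

For $r_0<|w|=n<r$, define
\[
q(w)=\kappa\,\one\{\T_{r_0}=\tau_0\}\;\Prb_\zeta\big(w\text{ is hit by time }T,\text{ before the root and before depth }r\ \big|\ \T\big),
\]
where $\kappa$ is now the constant of Lemma~\ref{lem:inj} for the first $r_0-1$ generations of a copy of $\tau_0$. By (\ref{eq:Z}) and monotone convergence, $Q=\E\sum_{|w|=n}q(w)>1$ for suitable $n,r,T$. By Lemma~\ref{lem:inj}(b), in any copy of $\T_r$ with occupied root, $w$ is hit by time $T+1$ with probability at least $q(w)$.

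Moreover, $q(w)$ does not depend on the descendants of $w$. Concatenate $k$ such steps, followed by $r$ steps of type (\ref{eq:crude}). The factors depend on disjoint parts of the tree, so
\[
\Lambda\big(kn+r,\,k(T+1)+r\big)\ge c_rQ^k
\]
with $c_r>0$. This exceeds one for large $k$.

\medskip
{\it Case 2: almost surely, every surviving admissible process hits the root.}

By re-rooting, $\T$ almost surely has the property
\begin{itemize}
\item[(R)] every surviving admissible process almost surely hits every variable.
\end{itemize}
Let $\Sp$ be a doubly infinite path of variables $(v_i)_{i\in\mathbb Z}$ joined by clauses, with an independent copy of $\T$ attached to every variable of these clauses. We first transfer (R) and (S) to $\Sp$.

For a clause $a$ at the root of $\T$, let $W_a$ be the limit of $\mu^{-n}$ times the number of depth-$n$ variables below $a$. The convergence holds in $L^2$, and by the Kesten--Stigum theorem $W_a>0$ almost surely when the branch is infinite; see \cite{LPP}. Counting pairs of paths from the root shows that $\Sp$, rooted at $v_0$, has density $\sum_{a\ne a'}W_aW_{a'}$ with respect to $\T$. Its law is thus equivalent to that of $\T$ conditioned on having two infinite branches at the root.

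Hence (R) holds almost surely on $\Sp$. An infinite $\T$ almost surely has two infinite branches at some variable. By re-rooting, (S) therefore has positive probability on $\Sp$. Since (S) is invariant under the ergodic shift along the path, it holds almost surely.

For $r>n$, let $g_{n,r}$ be the infimum of the probability of hitting $v_n$ by time $r$, starting with $v_0$ occupied. The infimum is over all such configurations, and all finite formulas that contain the ball of radius $r$ around $v_0$ with no further clauses at its interior variables. Apply Lemma~\ref{lem:inj}(b) to a path from $v_0$ to a clause $a$ as in (S). Together with (R), it gives
\[
\lim_{r\to\infty}g_{n,r}\ge\kappa\theta_a>0,
\]
and this random bound does not depend on $n$. By (\ref{eq:crude}), $-\ln g_{n,r}\le\sum_{0\le i<n}\ln(2Kd_{v_i})$, so the variables $n^{-1}\ln g_{n,r}$ are uniformly integrable. We can therefore choose $n$, and then $r$, with
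\[
\E\ln g_{n,r}\ge-\tfrac n2\ln\mu .
\]

Put $\ell=kn+2r$. Size-biasing along a path gives $\Lambda(\ell,T)=\mu^\ell\,\E h_T(\tau,v_\ell)$. Here $\tau$ is obtained from $\Sp$ by deleting the clause between $v_{-1}$ and $v_0$ and keeping $\ell$ generations from $v_0$. Use (\ref{eq:crude}) for the first and last $r$ steps of the path, and $k$ shifts of $g_{n,r}$ in between. All balls involved lie in $\tau$. For $T=(k+2)r$, Jensen's inequality gives
\[
\Lambda(\ell,T)\ge c_r'\,\mu^{\ell-kn/2}
\]
with $c_r'>0$. This exceeds one for large $k$.
\end{proof}

\subsection{From growth to exponential solution times}

\begin{proposition}
\label{prop:exp}
Suppose that $\Lambda(\ell_0,T_0)>1$, and let $\xi_0$ be uniform on $\F^M$. There is $c>0$ such that w.h.p.\ $\Prb(\xi_t=0)\le e^{-cN}$ for all $t\le e^{cN}$.
\end{proposition}

\begin{proof}
Take $\ell=k\ell_0$ and $T=kT_0$, with $k$ a large constant. In Steps 1, 2 and 4, the constants in $O(\cdot)$ do not depend on $k$.

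\medskip
{\it Step 1: Rich trees.} Put $X(\tau)=\sum_wh_T(\tau,w)$. By (\ref{eq:super}), $\E X(\T_\ell)\ge R^\ell$ for some $R>1$. Let $|\tau|$ be the number of variables, and choose an integer $L=e^{\Theta(\ell)}$ with $\E|\T_\ell|^2\le L$.

Call $\tau$ small if $|\tau|\le L$ and its root has fewer than $\ell$ child clauses. Since $X\le|\tau|$, the other trees contribute at most $1+(L\,\Prb({\rm Poisson}(m)\ge\ell))^{1/2}\le2$ to $\E X$. Therefore
\[
R^\ell\le3+\int_1^L\Prb(\T_\ell\text{ small},\,X\ge x)\,dx .
\]
So there is $x\in[1,L]$ for which $\pi=\Prb(\T_\ell\text{ small},\,X\ge x)$ satisfies $x\pi\ge\ell^4$. In particular $\pi\ge1/L$. Call the small trees with $X\ge x$ {\it rich}.

\medskip
{\it Step 2: Bundles.} Put $s=\lfloor N/L^5\rfloor$. A {\it bundle} is a family of $s$ disjoint copies of rich trees in the formula. Give each of its tips the weight $h_T\in[0,1]$. There are at most $sL$ tips, of total weight at least $sx$. We claim that w.h.p.
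\begin{itemize}
\item[($*$)] every bundle has a set $\Pi$ of tips, of total weight at least $s\ell^4/8$, that are the roots of disjoint copies of rich trees.
\end{itemize}
A copy is determined by its root and by the further clause at the root, if any. So no formula has more than $\binom Ns(\ell+1)^s=e^{O(s\ell)}$ bundles. It is thus enough to condition on a specified bundle, including the further clauses at its roots, and to bound the failure probability by $2e^{-s\ell^2}$.

Explore from the tips one after another, breadth first. To expand a variable, test the unrevealed clauses one by one and reveal those that contain it. Stop an exploration when depth $\ell$ is complete, when it has found more than $L$ variables, or at a {\it collision}. A collision is a revealed clause containing a previously seen variable other than the one being expanded. A tip is {\it spoiled} if it lies in an earlier collision or in a further clause at a root. We skip spoiled tips and toss a coin of success probability $\pi/2$ in their place.

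Only $O(sL^2)$ variables and clauses are ever seen. The unrevealed clauses remain independent, each uniform subject to avoiding some of the seen variables. So each exploration can be coupled, without collision, to that of $\T_\ell$, except with probability
\[
O(L\cdot sL^2/N)+o(1)\le e^{-2}/L .
\]
It therefore yields a rich copy with conditional probability at least $\pi/2$.

By the Chernoff bound, the successful tips have weight at least $s\ell^4/4$, except with probability $e^{-s\ell^4/16}$. The probability of $s\ell^2$ or more collisions is at most $\binom{sL}{s\ell^2}(e^{-2}/L)^{s\ell^2}\le e^{-s\ell^2}$. With fewer collisions, at most $Ks(\ell^2+1)\le s\ell^4/8$ tips are spoiled. This proves ($*$).

The same exploration, started $8sL$ times from unseen variables, shows that w.h.p.\ there are $3s$ disjoint rich copies. Each of their roots lies in a clause containing no other root. So the values of $y_0=A^\top\xi_0$ at these roots are independent fair bits. With probability $1-e^{-\Omega(N)}$, all roots of some bundle are initially occupied.

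\medskip
{\it Step 3: Concentration.} Fix $\delta>0$. We claim that w.h.p., uniformly over all configurations $y$, all sets $\Pi$ and all $t\le T+1$,
\begin{equation}
\Prb_y\big(|y_t\cap\Pi|\le\E_y|y_t\cap\Pi|-\delta N\big)\le e^{-\Omega(N)} .
\label{eq:conc}
\end{equation}
Let $\chi_w$ indicate that a chain leads from distance $r$ to $w$ within time $T+1$. Call $w$ regular if $\E\chi_w\le\delta/8$ and its ball of radius $2r$ has at most $\Delta$ variables. By local convergence, for suitable constants $r$ and $\Delta$, w.h.p.\ all but $\delta N/8$ variables are regular.

Let $\hat y_w$ be the value of $y_t(w)$ when the rings outside the ball of radius $r$ around $w$ are suppressed. Then $|y_t(w)-\hat y_w|\le\chi_w$. The sum of $\hat y_w-\chi_w$ over the regular $w\in\Pi$ is a lower bound for $|y_t\cap\Pi|$, and its mean is at least $\E_y|y_t\cap\Pi|-3\delta N/8$. Changing the clocks of one clause changes this sum by at most $2\Delta$. The bounded-differences inequality gives (\ref{eq:conc}).

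\medskip
{\it Step 4: Iteration.} Suppose that $y$ occupies all roots of a bundle, and take $\Pi$ from ($*$). Each $w\in\Pi$ is hit by time $T$ with probability at least its weight, whatever the rest of $y$ is. Since $d_w\le\ell$, it then stays occupied until the next positive multiple of $1/\ell$ with probability at least $e^{-K}$. There are $O(\ell^2)$ relevant multiples. One of them, $t$, satisfies
\[
\E_y|y_t\cap\Pi|\ge\frac{e^{-K}s\ell^4/8}{O(\ell^2)}\ge2s .
\]
By (\ref{eq:conc}), with probability at least $1-e^{-c'N}$, the configuration $y_t$ again occupies all roots of a bundle. Each such round takes time at least $1/\ell$. A union bound over $e^{c'N/2}$ rounds completes the proof, since $y_t\ne0$ implies $\xi_t\ne0$.
\end{proof}

We can now prove Theorem~\ref{th:dich}(i). For uniform $\xi_0$ we have $\Prb(\xi_t=0)=\E\,2^{-{\rm rank}\,\Phi_t}$. For uniform $\eta_0$, the vector $\eta_t$ is uniform on the image of $\Phi_t$. Propositions~\ref{prop:growth} and~\ref{prop:exp} thus give, w.h.p.\ over $A$,
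\[
\max_z\Prb(\eta_t=z)\le\E\,2^{-{\rm rank}\,\Phi_t}\le e^{-cN}\qquad(t\le e^{cN}).
\]
Choose $\gamma>0$ such that at most $e^{cN/2}$ vectors have weight at most $\gamma N$. Then
\begin{equation}
\Prb(|\eta_t|\le\gamma N)\le e^{-cN/2}\qquad(t\le e^{cN}).
\label{eq:low}
\end{equation}
Every state is left at rate at most $KM$. Integrating (\ref{eq:low}) shows that such a low energy is reached before time $e^{cN/4}$ with probability $O(Ne^{-cN/4})$. Until it is reached, flips occur at rate at least $\gamma N$. So, except with exponentially small probability, the first $e^{cN/4}$ flips all take place before that time and at energy above $\gamma N$. This statement is averaged over $b$. Markov's inequality gives it for all but an exponentially small fraction of the vectors $b$, which proves (i).

For (iii), note that (\ref{eq:low}) implies $\alpha_u(\infty)\ge\gamma$. So a plateau exists if and only if some $\Lambda(\ell,T)$ exceeds one. Each $\Lambda(\ell,T)=\sum_\tau\Prb(\T_\ell=\tau)X(\tau)$ is lower semicontinuous in $\alpha$, so this condition is open. In particular the plateau vanishes at boundary points. By locality, $\alpha_u(t)$ is continuous in $\alpha$ for fixed $t$. Hence $\alpha_u(\infty)=\inf_t\alpha_u(t)$ is upper semicontinuous, and it tends to zero at these points.

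\subsection{Subexponential times without a plateau}

It remains to prove Theorem~\ref{th:dich}(ii). Assume $\alpha_u(\infty)=0$. Then $\alpha<\alpha_{\rm cl}$ by Theorem~\ref{th:plateau}.

Run leaf removal in rounds, deleting in each round all clauses that contain a variable of degree one. Let $\rho(a)$ be the round in which $a$ is deleted, and $v(a)$ such a variable. All other clauses containing $v(a)$ are deleted in earlier rounds. The limiting fraction of clauses left after $r$ rounds is at most $q_r$, where
\[
q_0=1,\qquad q_{r+1}=(1-e^{-mq_r})^{K-1}\le(mq_r)^2 .
\]
By (\ref{eq:cl}), $q_r\to0$, and so the decay is doubly exponential.

The expected number of sets of $k$ clauses covering fewer than $(K-5/4)k$ variables is at most $(C(k/N)^{1/4})^k$. So w.h.p.\ there is no such set with $k\le\varepsilon_0N$, for some $\varepsilon_0>0$. Once at most $\varepsilon_0N$ clauses are left, each round therefore deletes at least a sixth of them. Thus all clauses are deleted, and $\sum_a\rho(a)^2=O(N)$.

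Let $|\eta|\le\varepsilon N$. Let $D$ be the smallest set of clauses that contains $\eta$ and $\{a:\rho(a)>r\}$, and that contains $\partial v(a)$ whenever it contains $a$. Every clause of $D$ is within distance $r$ of one of these two sets. By Cauchy--Schwarz, the $r$-neighborhood of the second has limiting density at most $(C^rq_r)^{1/2}$, which tends to zero. For fixed $r$, the $r$-neighborhood of the first has density tending to zero with $\varepsilon$, uniformly in $\eta$, because ball sizes are uniformly integrable. So $|D|/N$ can be made as small as we please.

Consider runs that treat the rounds from last to first, and repair each unsatisfied clause $a$ of the current round by flipping $v(a)$. All unsatisfied clauses stay in $D$, and a solution is reached within $|D|$ flips. Let $n_k$ be the number of repairs in round $k$; it does not depend on their order. Walk-SAT follows such a run with probability at least
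\[
\prod_k\frac{n_k!}{(K|D|)^{n_k}}\ge\exp\Big(-C|D|-\sum_{a\in D}\rho(a)\Big)\ge\exp\big(-C'\sqrt{N|D|}\big).
\]
Here we used $n_k\ln(|D|/n_k)\le kn_k+|D|e^{-k}$ and then Cauchy--Schwarz. For suitable $r$ and $\varepsilon$, this probability is at least $e^{-\delta N/2}$.

Finally, choose $t$ with $\alpha_u(t)<\varepsilon/4$. By (\ref{eq:duality}) and local convergence, w.h.p.\ $\E|\eta_t|\le\varepsilon N/2$ for every start. Running for time $t$ and then for at most $M$ further flips costs $O(N)$ flips on average. From every start it succeeds with probability at least $e^{-\delta N/2}/2$. Repetition proves (ii). \qed

\section{Conclusion and outlook}

For pure walk-SAT on random $K$-XOR-SAT we have established the following parts of the picture proposed in \cite{BHW,SM}.
\begin{itemize}
\item For every $K\ge3$, the relaxation on linear time scales decides the behavior on exponential ones. The solution time is exponential exactly when there is a plateau, and the plateau appears continuously.
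\item For every $K\ge3$, the exponential phase begins strictly before clustering. For large $K$ it begins at $(1+o(1))/K$, a factor of order $\ln K$ below $\alpha_{\rm cl}$.
\end{itemize}

Several questions remain. For fixed $K$ we have not shown that the densities with a plateau form a single interval, nor that the solution time is linear at all densities below $\alpha_d$. We have not determined whether $\alpha_d$ equals $1/K$ exactly. For $K=3$ our bounds are $1/6\le\alpha_d\le2/3$, where the lower bound holds because $\T$ is finite for $\mu\le1$. Finally, the proofs rest on the linearity of the updates. Greedy steps destroy this property, as do the clauses of $K$-SAT, so both cases need a different approach.

\begin{thebibliography}{99}
\bibitem{DM} O. Dubois and J. Mandler, Proc. 43rd IEEE FOCS, 769 (2002).
\bibitem{PS} B. Pittel and G. B. Sorkin, {\it The satisfiability threshold for $k$-XORSAT}, arXiv:1212.1905.
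\bibitem{CDMM} S. Cocco, O. Dubois, J. Mandler, and R. Monasson, Phys. Rev. Lett. {\bf 90}, 047205 (2003).
\bibitem{MRZ} M. M\'ezard, F. Ricci-Tersenghi, and R. Zecchina, J. Stat. Phys. {\bf 111}, 505 (2003).
\bibitem{IKKM} M. Ibrahimi, Y. Kanoria, M. Kraning, and A. Montanari, {\it The set of solutions of random XORSAT formulae}, arXiv:1107.5377.
\bibitem{Pa} C. H. Papadimitriou, Proc. 32nd IEEE FOCS, 163 (1991).
\bibitem{Sc} U. Sch\"oning, Proc. 40th IEEE FOCS, 410 (1999).
\bibitem{BHW} W. Barthel, A. K. Hartmann, and M. Weigt, Phys. Rev. E {\bf 67}, 066104 (2003), cond-mat/0301271.
\bibitem{SM} G. Semerjian and R. Monasson, Phys. Rev. E {\bf 67}, 066103 (2003), cond-mat/0301272.
\bibitem{Be} P. Berenbrink, A. Coja-Oghlan, C. Cooper, T. G\"otte, L. Hintze, and P. Zakharov, {\it WalkSAT is linear on random 2-SAT}, arXiv:2412.04156.
\bibitem{AB} M. Alekhnovich and E. Ben-Sasson, SIAM J. Comput. {\bf 36}, 1248 (2007).
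\bibitem{CF} A. Coja-Oghlan and A. Frieze, {\it Analyzing Walksat on random formulas}, arXiv:1106.0120.
\bibitem{CHH} A. Coja-Oghlan, A. Haqshenas, and S. Hetterich, {\it Walksat stalls well below the satisfiability threshold}, arXiv:1608.00346.
\bibitem{IBM} G. Istrate, C. Bonchi\c{s}, and M. Marin, {\it Interactive particle systems on hypergraphs, drift analysis and the WalkSAT algorithm}, arXiv:1909.12353.
\bibitem{Yu} K. Yung, {\it Limits of sequential local algorithms on the random $k$-XORSAT problem}, arXiv:2404.17775.
\bibitem{Ch} A. Chatterjee, A. Coja-Oghlan, M. Kang, L. Krieg, M. Rolvien, and G. B. Sorkin, {\it Belief propagation guided decimation on random $k$-XORSAT}, arXiv:2501.17657.
\bibitem{Gr} D. Griffeath, {\it Additive and Cancellative Interacting Particle Systems}, Lecture Notes in Mathematics 724 (Springer, 1979).
\bibitem{BDD} M. Bramson, W. Ding, and R. Durrett, Stochastic Process. Appl. {\bf 37}, 1 (1991).
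\bibitem{BG} C. Bezuidenhout and G. Grimmett, Ann. Probab. {\bf 18}, 1462 (1990).
\bibitem{NNS} D. Nam, O. Nguyen, and A. Sly, {\it Critical value asymptotics for the contact process on random graphs}, arXiv:1910.13958.
\bibitem{BNNS} S. Bhamidi, D. Nam, O. Nguyen, and A. Sly, Ann. Probab. {\bf 49}, 244 (2021).
\bibitem{AL} D. Aldous and R. Lyons, Electron. J. Probab. {\bf 12}, 1454 (2007).
\bibitem{LPP} R. Lyons, R. Pemantle, and Y. Peres, Ann. Probab. {\bf 23}, 1125 (1995).
\end{thebibliography}
\end{document}
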